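# The Solutions of Bi-Level RLHF Are Misaligned at Every Regularization Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) is the leading application of bi-level reinforcement learning. The upper level fits a reward model to comparisons between responses, and the responses come from the policy that is optimal for that reward model. A growing literature designs faster algorithms for this problem. We determine its solutions and find that they are not aligned with the labeler. Without regularization, in every finite Markov decision process (MDP), reversing all preference labels leaves the locally and globally optimal policies unchanged. With any positive regularization weight and any convex margin loss, minimizers over an expressive reward class have constant regret once bad responses are plentiful. For Bradley–Terry labels of moderate range, they approach a fair coin flip between the best and the worst responses. The failure also affects local methods. On every well-specified linear instance, stochastic hyper-gradient descent with small steps and attenuating regularization keeps its regret bounded away from zero, whereas deleting the hyper-gradient correction sends the regret to zero.

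| Weight | Reward model | Solution concept | Outcome | Result |
|---|---|---|---|---|
| $\tau=0$ | Tabular, any MDP | Local or global minimizer | Same policies under reversed labels | Theorem 1 |
| Any $\tau>0$ | Tabular, any convex loss | Approximate minimizer | Regret at least $1/4-o(1)$ | Theorem 2(a) |
| Small $\tau>0$ | Tabular, logistic loss | Approximate minimizer | Half best, half worst responses | Theorem 2(b) |
| Any $\tau>0$ | Unrestricted, diffuse responses | Every local minimizer | Unique law, containing worst responses | Theorem 3 |
| $\tau_k\to0$ | Well-specified linear | Hyper-gradient iterates | Regret bounded below | Theorem 4(a,b) |
| $\tau_k\to0$ slowly | Well-specified linear | Iterates without the correction | Regret tends to zero | Theorem 4(c) |

Table 1: Solutions of bi-level RLHF. Regret is normalized to $[0,1]$. The theorems give the exact hypotheses.

## 1 INTRODUCTION

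In bi-level reinforcement learning (RL), an upper-level variable sets the reward of an MDP and is judged through the policy that this reward induces. In the RLHF instance, introduced by Chakraborty et al. (2024), the upper-level objective is the Bradley–Terry loss of the reward model on responses drawn from the induced policy. The data therefore depend on the reward, and the hyper-gradient has a correction term that accounts for this dependence. Ordinary alternating RLHF omits the term, and this omission is the stated reason for adopting the bi-level formulation.

Most subsequent work concerns how cheaply a stationary point can be found under a fixed lower-level regularizer. Zeng et al. (2026) regard the regularizer as a source of bias and let its weight decay, aiming at the original problem. They apply their method to fine-tuning a language model and treat the update without the correction, which they call Partial SGD, as an inferior baseline. This program rests on a premise that, to our knowledge, has not been proved: that solving the bi-level problem yields a policy the labeler likes.

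We show that the premise is false. The upper-level loss can be written as

$$
\mathbb E\,\mathrm{KL}(\text{label law}\,\|\,\text{predicted label law})+\mathbb E\,\mathrm{Entropy}(\text{label law}).
$$

On a fixed data set the second term is constant. In the bi-level problem it depends on the policy, and it is small when the two responses differ greatly in quality. A policy that always answers well produces labels that nobody can predict.

This observation does not settle the matter. The lower level favors responses of high reward, and it does so ever more strongly as the regularization decays. One might expect this force to prevail in the limit. We prove that the upper level cancels it.

**Main Contributions**

- We show that the unregularized problem cannot distinguish a labeler from its opposite. An explicit change of variables preserves the induced policy and carries one objective to the other. With deterministic transitions, as in text generation, the objective is constant.

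- We prove a regret lower bound that is uniform in the regularization weight and in the choice of convex margin loss. The bound grows with the fraction of the attainable loss reduction that has been achieved. For Bradley–Terry rewards of range at most 2, we identify the limiting solution as an even mixture of best and worst responses. This holds even if 99% of the reference policy's responses are already best.

- We solve the problem completely when no single response has positive reference probability. Every local minimizer is global, and the law of its true reward depends neither on the regularization weight nor on the reference probabilities.

- We reverse the accepted comparison between hyper-gradient descent and Partial SGD, on every well-specified linear instance. In an example with three responses, the correction term raises the rate of bad responses from 1% to 17.6%. Other reference policies bring this rate arbitrarily close to 50%.

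### 1.1 Related Work

The objective studied here, sometimes with an added penalty, appears in Chakraborty et al. (2024), Shen et al. (2024), Yang et al. (2025), Gaur et al. (2025, 2026), Saxena et al. (2026) and Zeng et al. (2026). Ding et al. (2024) give its single-level form. Wu et al. (2026) prove convergence for that form after adding a reverse KL penalty. These works bound the optimization error, whereas we study the quality of the policy being optimized toward.

The warning that a proper scoring rule rewards a forecaster for making outcomes predictable goes back at least to Othman and Sandholm (2010) and is developed by Oesterheld et al. (2023). The distinction between a fixed point of retraining and a minimizer of the induced loss is due to Perdomo et al. (2020). Our contribution is to work out what happens when the influence on the data is exerted through an optimal policy.

Theorem 1 uses potential-based shaping (Ng et al., 1999). Skalse et al. (2023) observe that transformations which preserve optimal policies need not preserve trajectory comparisons. Theorem 3 uses the classical optimality conditions for equilibrium measures (Saff and Totik, 1997). Consistency of greedy online RLHF is known in several forms (see Kang, 2026), and we include Theorem 4(c) to compare the two updates under one schedule.

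## 2 FORMULATION

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, kernel $\mathcal P$, discount $\gamma\in(0,1)$ and an initial distribution $\rho$ of full support. For a reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$ and a weight $\tau>0$, let $\pi^\star_\tau(r)$ maximize

$$
\mathbb E\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\tau\log\pi(a_t\mid s_t)\big).
$$

For $\tau=0$, we select $\pi_0^\star(r)$ by any rule that depends only on the set of optimal policies. The maximum-entropy rule of Zeng et al. (2026) is an example.

A trajectory $y$ has score $r(y)=\sum_t\gamma^t r(s_t,a_t)$. Two trajectories $y,y'$ are drawn independently under $\pi^\star_\tau(r)$ from a common initial state. The labeler prefers $y$ with probability $\frac12+M(y,y')$, where $M(y',y)=-M(y,y')$. Writing $y^+$ for the winner and $y^-$ for the loser, the bi-level problem is

$$
\min_r\ \Phi_\tau(r)\triangleq\mathbb E\,\ell\big(r(y^+)-r(y^-)\big). \tag{1}
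$$

The usual choice is the logistic loss $\ell(t)=\log(1+e^{-t})$, the negative Bradley–Terry log-likelihood. More generally, a *convex margin loss* is a convex function of at most polynomial growth that is differentiable at zero with $\ell'(0)<0$. The hinge and squared losses are included. We call $\Gamma_\tau(r)\triangleq\ell(0)-\Phi_\tau(r)$ the *gain* of $r$ over the zero reward.

### 2.1 The Response Model

For language models we condition on a prompt and treat a complete response as one action. Let $\mathcal Y$ be the finite set of responses and $\pi_{\rm ref}>0$ a reference policy. Under KL regularization the lower-level solution is (Rafailov et al., 2023)

$$
\pi^\star_\tau(r)(y)\propto\pi_{\rm ref}(y)\,e^{r(y)/\tau}. \tag{2}
$$

A uniform reference gives entropy regularization. We set $N=1/\min_y\pi_{\rm ref}(y)$.

Let $\sigma(t)=1/(1+e^{-t})$ and $m(t)=\sigma(t)-\frac12$. The labeler is *Bradley–Terry with true reward $q$* if $M(y,y')=m(q(y)-q(y'))$. We take $q$ nonconstant. When its range matters, we shift it so that $\min q=0$ and $\max q=R$. One of our results needs only the following weaker condition, which also covers deterministic score-based labelers.

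**Assumption 1 (Best Response).** There is a $y^\star$ with $M(y^\star,y')\ge M(y,y')$ for all $y,y'$. Moreover, $\bar M\triangleq\max_yM(y^\star,y)>0$.

A response $y$ is *worst* if $M(y^\star,y)=\bar M$. The regret of a policy is

$$
\operatorname{Reg}(\pi)\triangleq\mathbb E_{y\sim\pi}M(y^\star,y)/\bar M\in[0,1].
$$

When responses either pass or fail, this is the probability of failure. For a Bradley–Terry labeler, the true reward satisfies $\operatorname{Reg}(\pi_\tau^\star(q))\to0$ as $\tau\to0$.

## 3 SOLUTION ANALYSIS

### 3.1 The Unregularized Problem

Let $\bar\Phi_\tau$ be the objective (1) for the reversed labeler $-M$.

**Theorem 1.** Consider any finite MDP, any labeler and any continuous loss. For each $\tau\ge0$ there is a Lipschitz map $\iota$ on $\mathbb R^{\mathcal S\times\mathcal A}$ with $\iota(\iota(r))=r$ and $\pi^\star_\tau(\iota(r))=\pi^\star_\tau(r)$ such that the following hold.

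(a) If $\tau=0$, then $\bar\Phi_0(\iota(r))=\Phi_0(r)$ for all $r$. Hence the global minimizers of $\Phi_0$ and $\bar\Phi_0$ induce the same policies, and so do their local minimizers.

(b) If $\tau>0$ and $\ell$ is 1-Lipschitz, then $|\bar\Phi_\tau(\iota(r))-\Phi_\tau(r)|\le4\tau\log|\mathcal A|/(1-\gamma)$.

(c) If the transitions are deterministic, then $\Phi_0(r)=\ell(0)$ for every $r$.

Thus a labeler with true reward $q$ and one with true reward $-q$ receive the same solutions. The two suboptimality gaps of a policy add up to the full range of attainable returns. Every solution therefore loses at least half of that range for one of the two labelers.

Part (c) applies to every reward architecture. It shows that in text generation the unregularized objective carries no information, so the regularizer determines the solution however small its weight.

### 3.2 Global Minimizers at Every Positive Weight

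**Assumption 2 (Many Worst Responses).** There is a set $\mathcal B$ of worst responses, each no more likely than $y^\star$ under $\pi_{\rm ref}$, such that $n\triangleq\pi_{\rm ref}(\mathcal B)/\pi_{\rm ref}(y^\star)>1$.

We write $\vartheta=\log n/\log N\in(0,1]$. Under entropy regularization, $N$ counts all responses and we may take $n$ to count the worst ones. If a fixed fraction of responses is worst, then $\vartheta\to1$ as responses become long.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $\tau>0$ and $\kappa\in(0,1]$. Let $r\in\mathbb R^{\mathcal Y}$ satisfy $\Gamma_\tau(r)\ge\kappa\sup\Gamma_\tau$, and put $\pi=\pi_\tau^\star(r)$.

(a) For every convex margin loss,

$$
\operatorname{Reg}(\pi)\ge1-\sqrt{1-\tfrac49\kappa\vartheta+\tfrac1{\log N}}.
$$

(b) Suppose the loss is logistic and the labeler is Bradley–Terry with $R\le2$. Then the 1-Wasserstein distance between the law of $q(y)$ under $\pi$ and $\frac12\delta_0+\frac12\delta_R$ is at most

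$$
R\sqrt{3(1-\kappa)+3(1-\vartheta)+\tfrac{15}{\log N}+n^{-2}+e^{-2R/\tau}}.
$$

The bound in (a) involves neither $\tau$ nor the loss. It increases with $\kappa$ and tends to $1-\sqrt5/3>1/4$ as $\kappa,\vartheta\to1$ and $N\to\infty$.

Part (b) covers true rewards in $[-1,1]$. Suppose, for example, that the reference is uniform, 99% of responses are best and 1% are worst. For large $N$ and small $\tau$, solving (1) raises the probability of a worst response to nearly 50%. Decreasing $\tau$ further only tightens the bound.

The proof compares $r$ only with certain rewards that take three values. The theorem therefore holds for any reward class containing those rewards.

### 3.3 Local Minimizers

We next idealize long responses by taking $\pi_{\rm ref}$ to be non-atomic. Let $q$ take values in a finite set $Q$, each with positive reference probability. We allow rewards to equal $-\infty$, so that (2) ranges over all policies with a density relative to $\pi_{\rm ref}$. A policy determines its reward up to a constant, so $\Phi_\tau$ is a function of the policy. A *local minimizer* is a policy of finite loss that minimizes $\Phi_\tau$ on a total-variation neighborhood.

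Let $H(t)$ be the entropy of a coin with bias $\sigma(t)$. For a law $\nu$ on $Q$, define

$$
\mathcal E(\nu)=\sum_{t,t'\in Q}\nu(t)\nu(t')H(t-t').
$$

**Theorem 3.** Consider the logistic loss and a Bradley–Terry labeler, with any $R>0$ and $\tau>0$. The function $\mathcal E$ has a unique minimizer $\nu^\star$. Minimizers of $\Phi_\tau$ exist, and the following are equivalent:

1. $\pi$ is a local minimizer.
2. $\pi$ is a global minimizer.
3. Under $\pi$, the function $r-q$ is almost surely constant and $q(y)$ has law $\nu^\star$.

The law $\nu^\star$ gives positive mass to both $0$ and $R$. It equals $\frac12\delta_0+\frac12\delta_R$ if $R\le2$. Its mean is exactly $R/2$ whenever $Q$ is symmetric about $R/2$.

At these solutions the reward model predicts the label probabilities on its own data perfectly. A calibration test on the policy's samples would therefore reveal nothing wrong.

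## 4 CONVERGENCE ANALYSIS

Theorems 2 and 3 use expressive rewards. One could still hope that a small, correctly specified model trained by gradient descent behaves well. Let $r_x(y)=\langle x,\phi(y)\rangle$ on a finite set $\mathcal Y$. We take the logistic loss and a Bradley–Terry labeler with $q=r_{x^\star}$, and write $\Phi_\tau(x)$ for $\Phi_\tau(r_x)$.

> **Algorithm 1: Hyper-Gradient Descent with Attenuating Regularization**
>
> Set $x_{k_0}=0$. For $k=k_0,k_0+1,\dots$:
>
> 1. Draw three independent responses from $\pi_k=\pi^\star_{\tau_k}(r_{x_k})$. Have the first two labeled as $y^+,y^-$, and call the third $y''$.
> 2. With $u=\phi(y^+)-\phi(y^-)$, form
> $$
> D_k=\ell'(\langle x_k,u\rangle)u+\frac{\ell(\langle x_k,u\rangle)-\ell(0)}{\tau_k}\big(\phi(y^+)+\phi(y^-)-2\phi(y'')\big).
> $$
> 3. Update $x_{k+1}=x_k-\zeta_kD_k$.

Partial SGD keeps only the first term of $D_k$. The full expression is an unbiased estimate of $\nabla\Phi_{\tau_k}(x_k)$, and its second moment is uniformly bounded by Lemma 1 below. Our analysis permits any estimator that satisfies the next condition, in which $\mathbb E_k$ conditions on the past.

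**Assumption 3 (Schedule and Estimator).** We have $\tau_k\downarrow0$, and $k\tau_k$ is nondecreasing. For some $a<1$, the ratio $\eta_k=\zeta_k/\tau_k$ is at least $k^{-a}$ for large $k$. There are deterministic $b_k\ge0$ and $B_k\ge1$, independent of $k_0$, such that

$$
\|\mathbb E_kD_k-\nabla\Phi_{\tau_k}(x_k)\|\le b_k,\qquad \mathbb E_k\|D_k\|^2\le B_k^2,\qquad\sum_k(\eta_kb_k^2+\eta_k^2B_k^2)<\infty.
$$

Algorithm 1 satisfies this with the exponents of Zeng et al. (2026), namely $\zeta_k\propto k^{-9/10}$ and $\tau_k\propto k^{-1/20}$. A large $k_0$ means a small initial step size and weight.

**Theorem 4.** Suppose Assumption 3 holds.

(a) For every instance there is a $c>0$, independent of the schedule, such that

$$
\Pr\big(\operatorname{Reg}(\pi_k)\ge c\text{ for all }k\ge2k_0\big)\to1\quad\text{as }k_0\to\infty.
$$

(b) Let three responses $y_0,y_1,y_2$ have features $(0,0),(1,0),(1,1)$, and let $x^\star=(1,0)$. Suppose $y_2$ is least likely under $\pi_{\rm ref}$. Put $\Lambda=\log(\pi_{\rm ref}(y_0)/\pi_{\rm ref}(y_2))$, and let $z^\star>0$ solve $(z+\Lambda)\tanh(z/2)=1$. Then, in probability as $k_0\to\infty$,

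$$
\sup_{k\ge2k_0}|\pi_k(y_0)-\sigma(-z^\star)|\to0.
$$

(c) Take $\zeta_k=k^{-9/10}$ and $\tau_k=(\log k)^{-1/2}$, a schedule for which Algorithm 1 satisfies Assumption 3. On every instance and for every $k_0\ge2$, Partial SGD satisfies $\operatorname{Reg}(\pi_k)\to0$ almost surely.

In (b), $y_0$ is bad, $y_1$ is good, and $y_2$ is equally good but has a rare, irrelevant feature. For the reference $(1\%,98\%,1\%)$ we get $z^\star\approx1.543$, so the bad response ends with probability about 17.6%. This probability tends to 50% as $y_2$ becomes rarer.

The mechanism is visible in (2). A rare good response can receive a high score without crowding out the bad one. The upper level exploits this to keep generating comparisons that it can predict.

## 5 CONCLUSION & FUTURE WORK

The bi-level RLHF objective rewards a policy for producing predictable comparisons. Neither removing the regularizer nor changing the convex margin loss corrects this. For well-specified linear rewards under slow attenuation, the hyper-gradient correction is what prevents alignment.

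These results do not preclude early empirical gains. At $x=0$ the correction vanishes, so the method initially moves like ordinary RLHF. Theorem 4 is asymptotic, and we have not verified its bias condition for particular actor-critic estimators. We also do not cover objectives with an off-policy data term or an added upper-level penalty, or applications in which the upper level measures true performance directly. An open question is how much off-policy data is needed to make the minimizers aligned.

## A Frequently Used Notation and Inequalities

In the response model, $y,y'$ are independent draws from the current policy $\pi$, and $\Delta f=f(y)-f(y')$. We write $L=\log N$, $h=\log(\pi/\pi_{\rm ref})$ and $h_-=\max(-h,0)$. By (2), $\Delta r=\tau\Delta h$. Hence

$$
\Gamma_\tau(r)=\mathbb E\,g(\tau\Delta h,M),\qquad g(s,z)\triangleq\ell(0)-(\tfrac12+z)\ell(s)-(\tfrac12-z)\ell(-s). \tag{3}
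$$

For the logistic loss, $g(s,z)=zs-\log\cosh(s/2)$.

For linear rewards, let $\pi_\theta\propto\pi_{\rm ref}e^{\langle\theta,\phi\rangle}$. The normalized gain is

$$
\Psi_\tau(\theta)=\mathbb E_{\pi_\theta}\big[M\Delta h-\tau^{-1}\log\cosh(\tau\Delta h/2)\big],\qquad\Psi_0(\theta)=\mathbb E_{\pi_\theta}[M\Delta h].
$$

Thus $\Phi_\tau(x)=\log2-\tau\Psi_\tau(x/\tau)$ and $\nabla\Phi_\tau(x)=-\nabla\Psi_\tau(x/\tau)$.

The following lemmas are proved in Appendix D.

**Lemma 1.** Every policy with full support satisfies $h\le L$, $\mathbb Eh_-\le1/e$, $\mathbb Ee^{|h|}\le N+1$ and $\mathbb Ee^{|\Delta h|}\le2N$. Under Assumption 1,

$$
\mathbb E|M|/\bar M\le1-(1-\operatorname{Reg}(\pi))^2.
$$

**Lemma 2.** Let the loss be logistic, let $0<S\le R\le2$, and put $G=g(S,m(R))$. Then $SR/14\le G\le SR/4$. There is a $\beta\in[\frac1{10},1]$ such that

$$
g(s,m(t))\le G\Big((1-\beta)\frac{|s|}S+\beta\frac{|t|}R\Big)\qquad\text{for }|s|\le S,\ |t|\le R.
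$$

If $S=R$, this holds with $\beta=1$ for all real $s$.

**Lemma 3.** The function $H$ is even and strictly decreasing on $[0,\infty)$. For every finite $Q\subset\mathbb R$, the matrix $(H(t-t'))_{t,t'\in Q}$ is positive definite.

**Lemma 4.** There is a constant $C$, depending only on the instance, such that the following hold for all $\theta$ and $\tau\in[0,1]$.

(i) The quantities $|\Psi_\tau|$, $\|\nabla\Psi_\tau\|$, $\|\nabla^2\Psi_\tau\|$ and $|\theta^\top\nabla^2\Psi_\tau(\theta)\theta|$ are at most $C$.

(ii) $\Psi_\tau(\theta)$ is nonincreasing in $\tau$, and $|\Psi_\tau-\Psi_0|+\|\nabla\Psi_\tau-\nabla\Psi_0\|\le C\tau$.

(iii) For all $k\ge8N$, we have $|\langle\nabla\Psi_\tau(\theta),\theta\rangle|\le C\log k\,\big(\|\nabla\Psi_\tau(\theta)\|+k^{-1/2}\big)$.

Lowering $\tau$ rescales $\theta=x/\tau$. Part (iii) controls the effect of this rescaling without any bound on $\|\theta\|$.

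## B Proof of Theorems

The proofs of Theorems 2 and 4 each rely on one proposition. Both propositions are proved in Appendix C.

Define $G(S)=\max_{0\le s\le S}g(s,\bar M)$. The function $g(\cdot,\bar M)$ is concave, vanishes at zero, and has slope $-2\bar M\ell'(0)>0$ there. Hence $G$ is concave, nondecreasing, zero at zero and positive elsewhere.

**Proposition 1.** Under Assumptions 1 and 2, let $s^\star$ attain $G(\tau\log n)$ and put $K=e^{s^\star/\tau}\in[1,n]$. Then

$$
\sup\Gamma_\tau\ge\tfrac12\big(1-(2K+1)^{-2}\big)\,\vartheta\,G(\tau L)\ge\tfrac49\vartheta\,G(\tau L).
$$

Let $\theta(t)$ solve $\dot\theta=\nabla\Psi_0(\theta)$ with $\theta(0)=0$. By Lemma 4, the solution exists for all time, and $\Psi_0(\theta(t))$ increases to a finite limit $\Psi_\infty$.

**Proposition 2.** Under Assumption 3, put $\theta_k=x_k/\tau_k$. For every $\epsilon>0$,

$$
\Pr\big(\Psi_0(\theta_k)\ge\Psi_\infty-\epsilon\text{ for all }k\ge2k_0\big)\to1\quad\text{as }k_0\to\infty.
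$$

### B.1 Proof of Theorem 1

Let $V_r$ be the optimal value function at weight $\tau$, and put $A_r=r+\gamma\mathcal PV_r-V_r$. The Bellman equation, which has a unique solution, reads

$$
\max_aA_r(s,a)=0\quad(\tau=0),\qquad\sum_ae^{A_r(s,a)/\tau}=1\quad(\tau>0).
$$

For $\tau=0$, the optimal policies are those supported on $\{A_r=0\}$. For $\tau>0$, the optimal policy is $e^{A_r/\tau}$.

Define

$$
\iota(r)=r-2(V_r-\gamma\mathcal PV_r)=2A_r-r.
$$

Then $\iota(r)+\gamma\mathcal P(-V_r)-(-V_r)=A_r$, so $-V_r$ solves the Bellman equation for $\iota(r)$. Thus $V_{\iota(r)}=-V_r$ and $A_{\iota(r)}=A_r$. It follows that $\iota$ is an involution and preserves the induced policy. It is Lipschitz because $r\mapsto V_r$ is.

Put $A_r(y)=\sum_t\gamma^tA_r(s_t,a_t)$. Reversing the labeler exchanges $y^+$ and $y^-$, so

$$
\bar\Phi_\tau(\iota(r))=\mathbb E\,\ell\big(r(y^+)-r(y^-)-2A_r(y^+)+2A_r(y^-)\big).
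$$

For $\tau=0$, we have $A_r(y)=0$ almost surely. This proves (a), since $\iota$ is a homeomorphism.

For $\tau>0$, $\mathbb E|A_r(y)|$ is $\tau$ times the discounted entropy of the policy. It is therefore at most $\tau\log|\mathcal A|/(1-\gamma)$, which proves (b).

With deterministic transitions, telescoping gives $r(y)=V_r(s_0)+A_r(y)$. At $\tau=0$ the two sampled trajectories thus have equal scores, which proves (c). ∎

### B.2 Proof of Theorem 2

**Part (a).** The function $g$ is affine in $z$ and satisfies $g(s,z)=g(-s,-z)$. Convexity of $\ell$ gives $g(s,0)\le0$, and concavity of $g(\cdot,\bar M)$ gives $g(s,\bar M)\le0$ for $s\le0$. Therefore

$$
g(s,z)\le\frac{|z|}{\bar M}\,G(|s|)\qquad\text{for }|z|\le\bar M.
$$

By Lemma 1, $|\Delta h|\le L+h_-(y)+h_-(y')$. Since $G$ is concave and nondecreasing with $G(0)=0$,

$$
G(\tau|\Delta h|)\le G(\tau L)\Big(1+\frac{h_-(y)+h_-(y')}L\Big).
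$$

Substituting into (3) and applying Lemma 1 again,

$$
\Gamma_\tau(r)\le G(\tau L)\big(1-(1-\operatorname{Reg}(\pi))^2+1/L\big).
$$

Proposition 1 gives $\Gamma_\tau(r)\ge\frac49\kappa\vartheta G(\tau L)$. Dividing by $G(\tau L)>0$ proves (a).

**Part (b).** Here $\bar M=m(R)$, and $g(\cdot,m(R))$ is maximized at $R$. Put $S=\min(\tau L,R)$. Then $G(\tau L)$ is the number $G$ of Lemma 2, and $K=\min(n,e^{R/\tau})$.

Let $F$ be the distribution function of $q(y)$. The Wasserstein distance in the theorem is $R\omega$, where $\omega=\frac1R\int_0^R|F-\frac12|$. We have

$$
\frac{\mathbb E|\Delta q|}R=\frac2R\int_0^RF(1-F)=\frac12-\frac2R\int_0^R\big(F-\tfrac12\big)^2\le\frac12-2\omega^2. \tag{4}
$$

We claim that

$$
\Gamma_\tau(r)\le G\big(\tfrac12-\tfrac15\omega^2+3/L\big). \tag{5}
$$

If $S=R$, this follows from Lemma 2 and (4).

Otherwise $S=\tau L$. Put $\tilde h=\max(h,0)\in[0,L]$. Since $|\Delta\tilde h|\le|\Delta h|$ and $|M|\le R/4$,

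$$
g(\tau\Delta h,M)\le g(\tau\Delta\tilde h,M)+\frac{R\tau}4\big(h_-(y)+h_-(y')\big).
$$

The last term has expectation at most $RS/(2eL)\le3G/L$. The identity in (4), applied to $\tau\tilde h\in[0,S]$, gives $\mathbb E|\tau\Delta\tilde h|\le S/2$. Lemma 2 and (4) now yield (5).

Comparing (5) with Proposition 1 gives

$$
\omega^2\le\tfrac52\big((1-\kappa)+(1-\vartheta)+(2K+1)^{-2}\big)+15/L.
$$

Finally, $\frac52(2K+1)^{-2}\le K^{-2}\le n^{-2}+e^{-2R/\tau}$. ∎

### B.3 Proof of Theorem 3

By Lemma 3, $\mathcal E$ is strictly convex. Its unique minimizer is characterized by

$$
\sum_{t'}\nu(t')H(t-t')\ge\mathcal E(\nu)\quad\text{for all }t\in Q, \tag{6}
$$

with equality on the support of $\nu$.

For pairs $(s,t)$ consisting of a score and a true reward, the expected loss of a comparison is

$$
k\big((s,t),(s',t')\big)=\sigma(t-t')\ell(s-s')+\sigma(t'-t)\ell(s'-s).
$$

This cross-entropy is at least $H(t-t')$, with equality when $s-s'=t-t'$. Thus $\Phi_\tau\ge\mathcal E(\nu^\star)$, and statement 3 implies statement 2.

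For existence, use non-atomicity to choose sets $U_t\subset\{q=t\}$ with $\pi_{\rm ref}(U_t)=c\,\nu^\star(t)e^{-t/\tau}$, for a small $c>0$. The reward equal to $q$ on these sets and $-\infty$ elsewhere satisfies statement 3.

Statement 2 implies statement 1, so it remains to show that 1 implies 3. Let $\pi$ be a local minimizer with loss $\Phi$, and normalize $r$ so that $d\pi=e^{r/\tau}d\pi_{\rm ref}$. Let $\mu$ be the law of $(r(y),q(y))$, and put

$$
\varphi(s,t)=\int k\big((s,t),\cdot\big)\,d\mu.
$$

Since $\sigma(-R)|s-s'|\le k\le\log2+|s-s'|$, finiteness of $\Phi$ implies that $r$ is $\pi$-integrable. Hence $\varphi$ is finite everywhere. Also $\int\varphi\,d\mu=\Phi$.

Suppose we add to $\mu$ a signed measure $\xi$ with total variation $O(w)$ and support in a fixed bounded set, and then renormalize. Expanding the quadratic form with kernel $k-\Phi$ shows that the loss changes by a positive multiple of

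$$
2\int(\varphi-\Phi)\,d\xi+O(w^2). \tag{7}
$$

**Deleting responses.** Suppose that $\varphi(r(y),q(y))>\Phi$ with positive $\pi$-probability. Then $\varphi\ge\Phi+\epsilon$ on a set of positive probability on which $r$ is bounded, for some $\epsilon>0$. Set $r=-\infty$ on a subset of probability $w$. For small $w$, (7) is negative, which contradicts local minimality. Hence $\varphi\le\Phi$ almost surely. Since its mean is $\Phi$, we get $\varphi=\Phi$ almost surely.

**Inserting responses.** Fix $s\in\mathbb R$ and $t\in Q$. The level $\{q=t\}$ contains a set of positive reference measure on which $r$ is either bounded or identically $-\infty$. Reset $r$ to $s$ on a subset of reference measure $w$. This moves the policy by $O(w)$ in total variation. The removed mass contributes nothing to the integral in (7), so (7) equals

$$
2we^{s/\tau}\big(\varphi(s,t)-\Phi\big)+O(w^2).
$$

Thus $\varphi(s,t)\ge\Phi$ for all $s$ and $t$.

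**Identifying the solution.** By the two preceding steps, $r(y)$ minimizes $\varphi(\cdot,q(y))$ for almost every $y$. Differentiating gives

$$
\mathbb E_{y'}\big[\sigma(\Delta r)-\sigma(\Delta q)\big]=0.
$$

Multiply by $r(y)-q(y)$, integrate over $y$, and symmetrize. The result is

$$
\mathbb E\big[(\sigma(\Delta r)-\sigma(\Delta q))(\Delta r-\Delta q)\big]=0.
$$

As $\sigma$ is strictly increasing, $r=q+c_0$ almost surely for a constant $c_0$. The inequality $\varphi(t+c_0,t)\ge\Phi$ is now exactly (6) for the law of $q(y)$. This proves statement 3.

**Properties of $\nu^\star$.** Suppose the largest support point $t_1$ were below $R$. By Lemma 3, the left side of (6) would be strictly smaller at $R$ than at $t_1$, which is impossible. The same argument applies at $0$.

If $Q$ is symmetric, uniqueness makes $\nu^\star$ symmetric. If $R\le2$, Lemma 2 with $S=R$ gives $\log2-H(t)=g(t,m(t))\le G|t|/R$. By (4), $\log2-\mathcal E(\nu)\le G/2$, and $\frac12\delta_0+\frac12\delta_R$ attains equality. ∎

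### B.4 Proof of Theorem 4

**Part (a).** We have

$$
\langle\nabla\Psi_0(0),x^\star\rangle=\mathbb E_{\pi_{\rm ref}}[m(\Delta q)\Delta q]>0,
$$

so $\Psi_\infty>0$. Lemma 1 gives $\mathbb E|M|\le2\bar M\operatorname{Reg}\le\operatorname{Reg}$. For any $t>0$, it follows that

$$
\Psi_0(\theta)\le t\,\mathbb E|M|+\tfrac12\mathbb E(|\Delta h|-t)_+\le t\operatorname{Reg}(\pi_\theta)+Ne^{-t}.
$$

Put $c_1=\min(1,\Psi_\infty/2)$ and $t=\log(2N/c_1)$. Then $\Psi_0(\theta)\ge c_1$ implies $\operatorname{Reg}(\pi_\theta)\ge c_1/(2t)$. Proposition 2 proves (a).

**Part (b).** Write $\theta=(u,v)$. Let $z$ be the log-odds of a good response under $\pi_\theta$. Let $w=w(v)$ be the conditional probability of $y_2$ given a good response. Denote their reference values by $z_0$ and $w_0\le\frac12$, so that $\Lambda=\log(1/w_0)-z_0$. Direct computation gives

$$
\Psi_0=\lambda d,\qquad\lambda=2\bar M\sigma'(z),\qquad d=u+wv=z-z_0+\mathrm{KL}(w\|w_0).
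$$

The binary divergence is at most $\log(1/w_0)$. Therefore

$$
\Psi_0\le F(z)\triangleq2\bar M\sigma'(z)(z+\Lambda).
$$

The function $F$ vanishes at infinity and is strictly log-concave where it is positive. Its unique maximizer is $z^\star$. By Proposition 2, it suffices to prove $\Psi_\infty=F(z^\star)$.

The gradient flow is

$$
\dot u=\lambda\big(1-d\tanh(z/2)\big),\qquad\dot v=w\dot u+\lambda vw(1-w). \tag{8}
$$

The function $J=\int_0^vds/w(s)-u$ starts at zero and satisfies $\dot J=\lambda v(1-w)$. Initially $\dot v>0$, and $\Psi_0>0$ at all positive times. At a first return of $v$ to zero we would have $J\ge0$, hence $u\le0$ and $\Psi_0\le0$. This is impossible. Thus $v>0$ and $J\ge0$ at all positive times.

Since $\Psi_0$ is bounded, there are times $t_i\to\infty$ at which its gradient tends to zero. Along them $z$ is bounded, because $F(z)\ge\Psi_0\to\Psi_\infty>0$. Pass to a subsequence on which $z\to z_\infty$ and $v$ converges in $[0,\infty]$.

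By (8), $vw(1-w)\to0$, so $v\to0$ or $v\to\infty$. In the first case, $J\ge0$ gives $\limsup d\le0$, contradicting $\Psi_\infty>0$. Hence $w\to1$ and $d\to z_\infty+\Lambda>0$. The first equation in (8) now gives $z_\infty=z^\star$, so $\Psi_\infty=F(z^\star)$.

**Part (c).** The iterates lie in the span of the feature differences. We may project $x^\star$ onto this span without changing the labeler. The increments are bounded by a constant times $\zeta_k$, so

$$
\mathbb E_k\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-2\zeta_k\chi_k+C\zeta_k^2,
$$

where

$$
\chi_k=\mathbb E_{\pi_k}\big[(\sigma(\Delta r_{x_k})-\sigma(\Delta q))(\Delta r_{x_k}-\Delta q)\big]\ge0.
$$

We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted processes satisfy $\mathbb E_kX_{k+1}\le X_k-Y_k+c_k$ with $c_k\ge0$ summable, then almost surely $X_k$ converges and $\sum Y_k<\infty$. Thus $\|x_k-x^\star\|$ converges and $\sum\zeta_k\chi_k<\infty$.

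On such a path the iterates are bounded. By (2), there are path-dependent constants $c',C'>0$ with $\chi_k\ge c'e^{-C'/\tau_k}\|x_k-x^\star\|^2$. Since $\sum k^{-9/10}e^{-C'\sqrt{\log k}}=\infty$, we obtain $x_k\to x^\star$. As $\tau_k\to0$, the policy concentrates on the maximizers of $q$. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

Add elements of $\mathcal B$ to a set $U$ until $K'=\pi_{\rm ref}(U)/\pi_{\rm ref}(y^\star)$ first reaches $K$. Assumption 2 makes this possible and gives $K\le K'\le K+1$.

Give reward $s^\star$ to $y^\star$, reward $0$ to $U$, and reward $-T$ to all other responses. Let $T\to\infty$. The other responses have exponentially small probability, and $\ell$ has polynomial growth, so their contribution vanishes. Pairs with equal scores contribute no gain. The gain therefore tends to

$$
\frac{2KK'}{(K+K')^2}\,g(s^\star,\bar M)=\frac12\Big(1-\Big(\frac{K'-K}{K'+K}\Big)^2\Big)G(\tau\log n).
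$$

The inner ratio is at most $1/(2K+1)\le1/3$. Concavity gives $G(\tau\log n)\ge\vartheta G(\tau L)$. ∎

### C.2 Proof of Proposition 2

All limits below are taken as $k_0\to\infty$. Put $X_k=\Psi_{\tau_k}(\theta_k)$ and $g_k=\nabla\Psi_{\tau_k}(\theta_k)$. Write

$$
-D_k=g_k+e_k+\xi_k,
$$

where $\|e_k\|\le b_k$, $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|^2\le B_k^2$. Assumption 3 implies $\eta_k\to0$.

**The normalized gain is almost nondecreasing.** Let $\theta'=\theta_k-\eta_kD_k$. Lemma 4(i) and Young's inequality give

$$
\Psi_{\tau_k}(\theta')\ge X_k+\frac{\eta_k}2\|g_k\|^2+\eta_k\langle g_k,\xi_k\rangle-\frac{\eta_kb_k^2}2-C\eta_k^2\|D_k\|^2. \tag{9}
$$

We also have $\theta'=(\tau_{k+1}/\tau_k)\theta_{k+1}$, where the factor lies in $[1-\frac1{k+1},1]$. Apply the monotonicity in Lemma 4(ii), and then Taylor's theorem along the ray through $\theta_{k+1}$. The last bound in Lemma 4(i) controls the remainder, so

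$$
\Psi_{\tau_k}(\theta')\le\Psi_{\tau_{k+1}}(\theta')\le X_{k+1}+\frac{|\langle g_{k+1},\theta_{k+1}\rangle|}{k+1}+\frac C{k^2}.
$$

Lemma 4(iii) and Young's inequality then give

$$
\Psi_{\tau_k}(\theta')\le X_{k+1}+\frac{\eta_{k+1}}2\|g_{k+1}\|^2+C(k^{a-2}+k^{-3/2})\log^2k. \tag{10}
$$

Combine (9) and (10) and sum over iterations. The squared gradient terms telescope. For $k_0\le j\le k$ we obtain

$$
X_j-X_k\le C\eta_k-\sum_{i=j}^{k-1}\eta_i\langle g_i,\xi_i\rangle+C\sum_{i\ge k_0}\Big(\eta_ib_i^2+\eta_i^2\|D_i\|^2+(i^{a-2}+i^{-3/2})\log^2i\Big).
$$

The last sum tends to zero in expectation. The martingale has total variance at most $C\sum_{i\ge k_0}\eta_i^2B_i^2\to0$. Doob's inequality therefore yields

$$
\sup_{k_0\le j\le k}(X_j-X_k)\to0\quad\text{in probability}. \tag{11}
$$

**The iterates initially follow the flow.** Choose $t_1>0$ with $\Psi_0(\theta(t_1))\ge\Psi_\infty-\epsilon/2$. Let $k_1$ be the first index with $\sum_{k=k_0}^{k_1-1}\eta_k\ge t_1$. Since $\eta_k\ge k^{-a}$, we have $k_1/k_0\to1$. Hence $\varrho_k=\tau_k/\tau_{k_0}\in[k_0/k_1,1]$ tends to one uniformly on $[k_0,k_1]$.

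The sequence $\bar\theta_k=x_k/\tau_{k_0}=\varrho_k\theta_k$ starts at zero and satisfies

$$
\bar\theta_{k+1}=\bar\theta_k+\varrho_k\eta_k(g_k+e_k+\xi_k).
$$

On $[k_0,k_1]$, the partial sums of $\varrho_k\eta_ke_k$ tend to zero uniformly, by Cauchy–Schwarz. Those of $\varrho_k\eta_k\xi_k$ do so in probability, by Doob's inequality. As $g_k$ is bounded, $\bar\theta_k$ stays in a fixed ball with probability tending to one. On that event, Lemma 4(i,ii) gives $\varrho_kg_k=\nabla\Psi_0(\bar\theta_k)+o(1)$ uniformly.

Thus $\bar\theta_k$ is an Euler scheme for a bounded Lipschitz vector field, with vanishing steps and vanishing accumulated perturbation. Its total time tends to $t_1$. The discrete Gronwall inequality gives $\bar\theta_{k_1}\to\theta(t_1)$, and hence $X_{k_1}\to\Psi_0(\theta(t_1))$, in probability.

The proposition follows from (11), because $k_1\le2k_0$ eventually and $\Psi_0(\theta_k)\ge X_k$. ∎

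## D Proof of Supporting Results

### D.1 Proof of Lemma 1

We have $e^h\le N$ and $\mathbb Ee^{-h}=1$. The bounds on $h$ follow from

$$
h_-\le e^{-h-1},\qquad e^{|h|}\le e^h+e^{-h},\qquad e^{|\Delta h|}\le e^{\Delta h}+e^{-\Delta h}.
$$

Put $w(y)=M(y^\star,y)/\bar M\in[0,1]$. Assumption 1 and antisymmetry give

$$
|M(y,y')|/\bar M\le\max\big(w(y),w(y')\big)\le1-(1-w(y))(1-w(y')).
$$

Taking expectations proves the last claim. ∎

### D.2 Proof of Lemma 2

The maximum of $g(s,z)$ over $s$ is attained where $m(s)=z$. Its value is

$$
I(z)=\sum_{j\ge1}\frac{(2z)^{2j}}{2j(2j-1)}.
$$

Thus $I(z)\ge2z^2$, and $I(\lambda z)\le\lambda^2I(z)$ for $\lambda\in[0,1]$.

On $[0,2]$ we have $0.19t\le m(t)\le t/4$ and $m'(t)\ge1/10$. The function $m(t)^2/t$ is increasing there, because its logarithmic derivative is $2/\sinh t-1/t>0$. Concavity of $g(\cdot,m(R))$ gives

$$
\frac{SR}{14}\le\frac SR\,I(m(R))\le G\le S\,m(R)\le\frac{SR}4.
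$$

It suffices to prove the main inequality for $s,t\ge0$. Put $u=s/S$, $v=t/R$, $\delta=m(R)-m(S)$ and $\lambda=m(t)/m(R)$. Then

$$
G=\delta S+I(m(S)),\qquad(m(t)-\delta)_+\le\lambda m(S),\qquad\lambda^2\le v.
$$

With $\beta_1=I(m(S))/G$, it follows that

$$
g(s,m(t))\le\delta s+I\big((m(t)-\delta)_+\big)\le G\big((1-\beta_1)u+\beta_1v\big). \tag{12}
$$

This holds for all $s\ge0$, and $\beta_1=1$ when $S=R$. If $\beta_1\ge1/10$, take $\beta=\beta_1$. Otherwise take $\beta=1/10$ and consider three cases.

- If $v\ge u$, the claim follows from (12).
- If $v<u\le1/4$, then $g(s,m(t))\le uvSR/4\le Gv$, which suffices.
- If $v<u$ and $1/4<u\le1$, apply (12) with $t$ replaced by $uR$. This gives

$$
g(s,m(t))\le Gu-uS\big(m(uR)-m(vR)\big)\le Gu-\frac{SR}{40}(u-v)\le Gu-\frac G{10}(u-v).
$$

The last expression is the claimed bound with $\beta=1/10$. ∎

### D.3 Proof of Lemma 3

We have $H(t)=\log(1+e^t)-t\sigma(t)$, which is even and decays exponentially. Its derivative is $H'(t)=-t\sigma'(t)$, which gives the monotonicity.

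In this proof only, $\pi$ denotes the number. The logistic density $\sigma'$ has Fourier transform $f(\omega)=\pi\omega/\sinh(\pi\omega)$. Transforming the identity for $H'$ gives $\widehat H(\omega)=-f'(\omega)/\omega$, which is positive and integrable. For nonzero real coefficients $(c_t)$, Fourier inversion yields

$$
\sum_{t,t'}c_tc_{t'}H(t-t')=\frac1{2\pi}\int\widehat H(\omega)\Big|\sum_tc_te^{i\omega t}\Big|^2d\omega>0.
$$

This proves positive definiteness. ∎

### D.4 Proof of Lemma 4

Put $\psi(t)=Mt-\tau^{-1}\log\cosh(\tau t/2)$, with $\psi(t)=Mt$ at $\tau=0$. Then $|\psi(t)|\le|t|$, $|\psi'|\le1$ and $|\psi''|\le1$.

For a function $f$ on $\mathcal Y$, let $Z_f=f(y)+f(y')-2\mathbb Ef$. If we add $\epsilon f$ to the logits, the first two derivatives of $\Psi_\tau$ at $\epsilon=0$ are

$$
\mathbb E[\psi'\Delta f+\psi Z_f],\qquad\mathbb E\big[\psi''(\Delta f)^2+2\psi'\Delta f\,Z_f+\psi\,(Z_f^2-\mathbb EZ_f^2)\big]. \tag{13}
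$$

Here $\psi$ and its derivatives are evaluated at $\Delta h$.

**Part (i).** By Lemma 1, each moment of $h$ is bounded uniformly in $\theta$. Apply (13) with $f=\langle e,\phi\rangle$ for unit vectors $e$, and with $f=h$. The latter differs from $\langle\theta,\phi\rangle$ by a constant.

**Part (ii).** Convexity of $\log\cosh$ makes $\tau^{-1}\log\cosh(\tau t/2)$ nondecreasing in $\tau$. This term is at most $\tau t^2/8$, and its derivative in $t$ has magnitude at most $\tau|t|/4$. The claim follows from (13) and the moment bounds.

**Part (iii).** Let $U=\{y:\pi_\theta(y)\ge1/k\}$. This set is nonempty because $|\mathcal Y|\le N$. Fix $\bar y\in U$, and let $\theta'$ be the orthogonal projection of $\theta$ onto the span of $\{\phi(y)-\phi(\bar y):y\in U\}$. For $y\in U$,

$$
|\langle\theta',\phi(y)-\phi(\bar y)\rangle|=|h(y)-h(\bar y)|\le\log(Nk).
$$

There are finitely many pairs $(U,\bar y)$, so equivalence of norms gives $\|\theta'\|\le C\log k$.

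The function $f=\langle\theta-\theta',\phi-\phi(\bar y)\rangle$ vanishes on $U$. Outside $U$ it satisfies $|f(y)|\le C\log(1/\pi_\theta(y))$. Since $p\log^2(1/p)$ is increasing on $(0,1/k]$, we get $\mathbb Ef^2\le C(\log k)^2/k$. The first formula in (13) and Cauchy–Schwarz give

$$
|\langle\nabla\Psi_\tau(\theta),\theta-\theta'\rangle|\le Ck^{-1/2}\log k.
$$

Adding $|\langle\nabla\Psi_\tau(\theta),\theta'\rangle|\le C\log k\,\|\nabla\Psi_\tau(\theta)\|$ proves (iii). ∎
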